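# A sharp descent criterion for exact-Hessian sequential quadratic programming with nonunique multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov proved that short steps of the sequential quadratic programming method (SQP) with the exact Hessian are descent directions for the $l_1$-penalty function near a solution with a unique multiplier satisfying the second-order sufficient condition (SOSC). We study this property without constraint qualifications. SOSC alone suffices for steps that are short in both the primal and the dual variables. With nonunique multipliers, however, the dual step may have to be long. For short primal steps with bounded multipliers, we prove descent under SOSC and an explicit bound on a Cauchy–Schwarz ratio $\rho$ of the Hessian on the critical cone. These two conditions are also necessary if descent is to hold for all problems having the same subproblem at the solution. For the usual penalty parameter rule the bound holds whenever $\rho\le 2/\sqrt3$. If the parameter also dominates the current multiplier, it holds whenever $\rho<\sqrt2$. Both constants are best possible. For constraints given by an arbitrary closed convex set, and short primal-dual steps, we prove descent under a second-order condition containing half of the usual curvature term. The factor one half cannot be increased.

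**Keywords:** sequential quadratic programming; exact penalty; descent direction; degenerate constraints; conic constraints

**AMS Subject Classification:** 90C30; 90C55; 90C22; 65K05

## 1. Introduction

This paper deals with the optimization problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ \ g(x)\le0, \tag{1}
$$

with smooth $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. We write the constraints as $F(x)\in K$, where $F=(h,g)$ and $K=\{0\}\times\mathbb R^m_-$. The Lagrangian is $L(x,y)=f(x)+\langle y,F(x)\rangle$.

At a primal-dual iterate $(x,y)$, the sequential quadratic programming method (SQP) computes a stationary point $p$, with a multiplier $\tilde y$, of the subproblem

$$
\text{minimize } \langle f'(x),p\rangle+\tfrac12\langle Hp,p\rangle\quad\text{subject to } F(x)+F'(x)p\in K. \tag{2}
$$

The Newtonian choice of the symmetric matrix $H$ is

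$$
H=\frac{\partial^2L}{\partial x^2}(x,y). \tag{3}
$$

The method is often globalized by a linesearch for the penalty function

$$
\varphi_c(x)=f(x)+c\,\psi(x),\qquad \psi(x)=\operatorname{dist}(F(x),K).
$$

Here the distance is measured in the $l_1$-norm, and the penalty parameter satisfies

$$
c\ge\|\tilde y\|_\infty+\bar c \tag{4}
$$

for a fixed $\bar c>0$.

The classical proof that $p$ is a descent direction for $\varphi_c$ needs $H$ to be positive definite, whereas (3) can be indefinite even at a solution. Izmailov and Solodov [10, Theorem 3.2] showed that descent nevertheless holds near a solution whose multiplier is unique and satisfies the second-order sufficient condition (SOSC), provided that $p$ and $\tilde y-y$ are small. When there are no inequality constraints, they removed both the uniqueness assumption and the restrictions on the step [10, Theorem 4.1].

Our goal is to remove the constraint qualification when inequalities are present. The main obstacle is that nonunique multipliers can jump from one iteration to the next (cf. [15]). The Hessian is evaluated near one multiplier $\bar y$, while the subproblem returns a point near another multiplier $\hat y$. A step with small $\tilde y-y$ may then not exist at all. We obtain the following results.

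- For short primal steps with $\tilde y$ near $\hat y$, and $c>\|\hat y\|_\infty$, descent holds under SOSC at $\bar y$ and the inequality $\rho^2<\omega(\theta)$ (Theorem 3.1). The number $\rho$ measures the failure of the Cauchy–Schwarz inequality for the Hessian on the critical cone. The number $\theta$ depends on $\bar y$, $\hat y$ and $c$, and $\omega$ is an explicit function. No constraint qualification is assumed. The inequality is automatic if $\hat y=\bar y$, if the strong SOSC holds, or if some multiplier is strictly complementary.

- If SOSC or the inequality fails, then descent fails for some problem that has the same subproblem at the reference point (Theorem 3.2). The hypotheses of [10, Theorem 3.2] depend only on this subproblem, and ours are the weakest possible hypotheses of that kind.

- For an arbitrary closed convex set $K$ and short primal-dual steps, descent holds under SOSC with the curvature term halved (Theorem 4.1). The usual SOSC does not suffice, even for nondegenerate semidefinite programs.

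Necessity refers to a class of problems, not to each problem in the class. Existence of short steps is a separate matter, for which we use the Mangasarian–Fromovitz constraint qualification (MFCQ). We make no claims about acceptance of the unit stepsize or convergence rates.

The closest earlier work is [10], from which we take the technique of normalizing a sequence of offending steps and locating its limit in the critical cone. The special case $\hat y=\bar y$ of Theorem 3.1 is close to what the argument of [10], based on the error bound in [5], already gives. The new elements are the treatment of $\hat y\ne\bar y$, the exact threshold, and the nonpolyhedral result.

Local convergence of SQP under uniqueness of the multiplier and SOSC is due to Bonnans [1], and was extended to more general problems in [11, 14]. Globalization by adding a multiple of the identity to the Hessian is studied in [2]. Acceptance of the true Hessian for degenerate problems is analyzed in [8, 9] near critical multipliers, which SOSC excludes. Convergence under SOSC alone is known for stabilized SQP [6, 7, 16], which uses a different subproblem.

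Section 2 describes the subproblem near a solution. Section 3 contains the descent criterion, its converse and its consequences for rule (4). Section 4 treats general convex sets $K$, and Section 5 gives examples.

## 2. On local behavior of SQP subproblems

Throughout the paper, $\bar x$ is a stationary point of (1). The mappings $f$ and $F$ are twice differentiable near $\bar x$, with second derivatives continuous at $\bar x$. Put $\bar z=F(\bar x)$ and $A=F'(\bar x)$, and let $T$ and $N$ be the tangent and normal cones to $K$ at $\bar z$. The nonempty set of Lagrange multipliers is

$$
\mathcal M=\{y\in N\mid f'(\bar x)+A^{\mathrm T}y=0\}.
$$

For every $y\in\mathcal M$, the critical cone can be written as

$$
C=\{\xi\mid A\xi\in T,\ \langle f'(\bar x),\xi\rangle\le0\}=\{\xi\mid A\xi\in T,\ \langle y,A\xi\rangle=0\}. \tag{5}
$$

Let $\mathcal H(y)=\frac{\partial^2L}{\partial x^2}(\bar x,y)$. We fix $\bar y\in\mathcal M$ and set $\bar H=\mathcal H(\bar y)$. SOSC means that

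$$
\langle\bar H\xi,\xi\rangle>0\quad\forall\,\xi\in C\setminus\{0\}. \tag{6}
$$

MFCQ means that $N\cap\ker A^{\mathrm T}=\{0\}$. It holds, in particular, if $\mathcal M=\{\bar y\}$.

A *KKT pair* of (2) is a pair $(p,\tilde y)$ such that

$$
\frac{\partial L}{\partial x}(x,\tilde y)+Hp=0,\qquad z=F(x)+F'(x)p\in K,\qquad \tilde y\in N_K(z), \tag{7}
$$

where $N_K(z)$ is the normal cone to $K$ at $z$. If $p$ is feasible in (2), convexity of the distance to $K$ gives $\psi(x+\lambda p)\le(1-\lambda)\psi(x)+o(\lambda)$ as $\lambda\to0+$. Hence

$$
\varphi_c'(x;p)\le\Delta_c(x,p):=\langle f'(x),p\rangle-c\,\psi(x). \tag{8}
$$

The first lemma compares the current and the next primal errors on a common scale. Its proof does not use the structure of $K$.

**Lemma 2.1.** *Let $x^k\to\bar x$ and $H_k\to\bar H$. Let $(p^k,\tilde y^k)$ be KKT pairs of (2) for $(x,H)=(x^k,H_k)$, converging to $(0,\hat y)$ with $\hat y\in\mathcal M$. Suppose that $t_k=\|x^k-\bar x\|+\|p^k\|>0$ and*

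$$
\frac{x^k-\bar x}{t_k}\to d,\qquad \frac{x^k+p^k-\bar x}{t_k}\to e .
$$

*Put $z^k=F(x^k)+F'(x^k)p^k$ and $D=\bar H-\mathcal H(\hat y)$. Then $(d,e)\ne0$, and*

$$
z^k-\bar z=A(x^k+p^k-\bar x)+t_k^2F''(\bar x)[d,e-d/2]+o(t_k^2), \tag{9}
$$

$$
A^{\mathrm T}(\tilde y^k-y)=t_k(Dd-\bar He)+o(t_k)\quad\forall\,y\in\mathcal M, \tag{10}
$$

$$
\langle\tilde y^k-\bar y,z^k-\bar z\rangle=t_k^2\left(\tfrac12\langle Dd,d\rangle-\langle\bar He,e\rangle\right)+o(t_k^2). \tag{11}
$$

*Proof.* We have $\|d\|+\|e-d\|=1$, so $(d,e)\neq0$. Relation (9) is the sum of the expansions

$$
F(x^k)-\bar z=A(x^k-\bar x)+\tfrac12t_k^2F''(\bar x)[d,d]+o(t_k^2) \tag{12}
$$

and $F'(x^k)p^k=Ap^k+t_k^2F''(\bar x)[d,e-d]+o(t_k^2)$.

Expanding the first equality in (7) gives

$$
0=f'(\bar x)+A^{\mathrm T}\tilde y^k+t_k\big(\mathcal H(\hat y)d+\bar H(e-d)\big)+o(t_k).
$$

This is (10), because $f'(\bar x)=-A^{\mathrm T}y$ for $y\in\mathcal M$.

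Finally, $\langle\hat y-\bar y,F''(\bar x)[\xi,\eta]\rangle=-\langle D\xi,\eta\rangle$ for all $\xi,\eta$. By (9) and (10), the left-hand side of (11) divided by $t_k^2$ therefore tends to

$$
\langle Dd-\bar He,e\rangle-\langle Dd,e-d/2\rangle=\tfrac12\langle Dd,d\rangle-\langle\bar He,e\rangle. \qquad\square
$$

Our results concern short primal steps with bounded multipliers. Part (a) of the next proposition, which is standard (cf. [13]), shows that such steps exist under MFCQ. Part (b) shows that long primal steps can never pass the descent test near $\bar x$, so they have to be excluded.

**Proposition 2.2.**

*(a) Let MFCQ and (6) hold. There is $R>0$ such that, for every sufficiently small $\delta>0$ and all $(x,H)$ close enough to $(\bar x,\bar H)$, problem (2) has a KKT pair with $\|p\|\le\delta$, and every such pair satisfies $\|\tilde y\|_\infty\le R$.*

*(b) Let $c,\gamma,\delta>0$. If $x$ is close enough to $\bar x$, then every $p$ feasible in (2) with $\Delta_c(x,p)\le-\gamma\|p\|^2$ satisfies $\|p\|\le\delta$.*

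*Proof.* (a) Suppose that $\|\tilde y\|\to\infty$ along a sequence with $(x,H,p)\to(\bar x,\bar H,0)$. By (7), an accumulation point of $\tilde y/\|\tilde y\|$ is a nonzero element of $N\cap\ker A^{\mathrm T}$, contrary to MFCQ. This gives $R$.

By (6), for small $\delta$ the origin is the unique minimizer of (2) over the ball $\|p\|\le\delta$ when $(x,H)=(\bar x,\bar H)$. Under MFCQ, Robinson's stability theorem [12] shows that the distance from the origin to the feasible set of (2) is $O(\psi(x))$ as $x\to\bar x$. Thus minimizers of (2) over the ball exist, and they tend to $0$ as $(x,H)\to(\bar x,\bar H)$. Eventually they are local solutions of (2). They have multipliers because the constraints of (2) are affine.

(b) Feasibility of $p$ gives $\langle\bar y,F(x)+F'(x)p-\bar z\rangle\le0$. Hence

$$
\langle f'(x),p\rangle\ge\Big\langle\frac{\partial L}{\partial x}(x,\bar y),p\Big\rangle+\langle\bar y,F(x)-\bar z\rangle .
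$$

It follows that $\gamma\|p\|^2\le M\|x-\bar x\|(1+c+\|p\|)$ for a constant $M$ and all $x$ near $\bar x$. This implies the assertion. $\square$

Even without MFCQ, rule (4) keeps the multipliers $\tilde y$ bounded whenever the penalty parameters stay bounded.

## 3. On descent directions when multipliers are not unique

The criterion involves two numbers. Under (6), define

$$
\rho=\max\left\{\frac{\langle\bar H\xi,\eta\rangle}{\sqrt{\langle\bar H\xi,\xi\rangle\langle\bar H\eta,\eta\rangle}}\ \middle|\ \xi,\eta\in C\setminus\{0\}\right\},
$$

with $\rho=1$ if $C=\{0\}$. Then $1\le\rho<\infty$.

Next, let $\hat y\in\mathcal M$ and $c>\|\hat y\|_\infty$. Consider the box $P_c=\{y\in N\mid\|y\|_\infty\le c\}$ and the ray $y(\tau)=\hat y+\tau(\bar y-\hat y)$, $\tau\ge0$. Define

$$
\theta=\sup\{\tau\ge0\mid y(\tau)\in P_c\}.
$$

We always have $\theta>0$. Moreover, $\theta\ge1$ if $c\ge\|\bar y\|_\infty$, and $\theta=+\infty$ exactly when $\hat y=\bar y$. The threshold is the increasing function

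$$
\omega(\theta)=\begin{cases}4/(3-\theta)&\text{if }0\le\theta\le2,\\ 4(\theta-1)&\text{if }2\le\theta\le+\infty.\end{cases}
$$

The box $P_c$ enters the analysis through the formula

$$
c\,\psi(x)=c\operatorname{dist}(F(x)-\bar z,T)=\max_{y\in P_c}\langle y,F(x)-\bar z\rangle, \tag{13}
$$

which holds for $x$ near $\bar x$ because inactive constraints remain inactive. We can now state the main result.

**Theorem 3.1.** *Let $\bar y\in\mathcal M$ satisfy SOSC (6), and let $\hat y\in\mathcal M$ and $c>\|\hat y\|_\infty$. Assume that either*

$$
\rho^2<\omega(\theta) \tag{14}
$$

*or*

$$
\langle\mathcal H(\hat y)\xi,\xi\rangle\ge\langle\bar H\xi,\xi\rangle\quad\forall\,\xi\in C. \tag{15}
$$

*Then there exist $\delta>0$ and $\gamma>0$ such that*

$$
\varphi_c'(x;p)\le\Delta_c(x,p)\le-\gamma\left(\|p\|^2+\|x-\bar x\|^2\right) \tag{16}
$$

*for every $x$, every symmetric $H$ and every KKT pair $(p,\tilde y)$ of (2) satisfying*

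$$
\max\{\|x-\bar x\|,\ \|H-\bar H\|,\ \|p\|,\ \|\tilde y-\hat y\|\}\le\delta. \tag{17}
$$

*Proof.* By (8), only the second inequality in (16) needs proof. Suppose that it fails for $\delta=\gamma=1/k$, for every $k$. It cannot fail when $x=\bar x$ and $p=0$. After passing to a subsequence, we thus have sequences as in Lemma 2.1 for which $\Delta_k=\Delta_c(x^k,p^k)$ satisfies

$$
\liminf_{k\to\infty}\Delta_k/t_k^2\ge0. \tag{18}
$$

*Step 1: $d$ and $e$ are critical directions.* Since $z^k\to\bar z$, for large $k$ the components of $\tilde y^k$ corresponding to constraints inactive at $\bar x$ vanish. Hence

$$
\tilde y^k\in N,\qquad \langle\tilde y^k,z^k\rangle=\langle\tilde y^k,\bar z\rangle=0 .
$$

By (9), the vectors $(z^k-\bar z)/t_k\in T$ converge to $Ae$. Therefore $Ae\in T$ and $\langle\hat y,Ae\rangle=0$, so $e\in C$ by (5).

Multiplying the first equality in (7) by $p^k$, we obtain

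$$
\Delta_k=-\langle H_kp^k,p^k\rangle+\langle\tilde y^k,F(x^k)-\bar z\rangle-c\,\psi(x^k). \tag{19}
$$

Divide by $t_k$ and pass to the limit, using (13) and (18). This gives

$$
0\le\langle\hat y,Ad\rangle-c\operatorname{dist}(Ad,T)\le(\|\hat y\|_\infty-c)\operatorname{dist}(Ad,T).
$$

Thus $Ad\in T$ and $\langle\hat y,Ad\rangle=0$, so $d\in C$.

*Step 2: two bounds on the change of curvature.* Put

$$
\alpha=\langle\bar Hd,d\rangle,\quad\beta=\langle\bar Hd,e\rangle,\quad\varepsilon=\langle\bar He,e\rangle,\quad u=\langle Dd,d\rangle .
$$

The left-hand side of (11) is nonnegative by monotonicity of the normal cone mapping, so $u\ge2\varepsilon$. Since $d\in C$ and $\tilde y^k\in N$, we also have $\langle\tilde y^k-\bar y,Ad\rangle=\langle\tilde y^k,Ad\rangle\le0$. By (10), this gives $u\le\beta$. Together with (6), we obtain

$$
0\le2\varepsilon\le u\le\beta. \tag{20}
$$

If $d=0$, then (20) gives $\varepsilon=0$, and (6) gives $e=0$, which is impossible. Hence $d\ne0$ and $\alpha>0$.

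*Step 3: a second-order estimate of $\Delta_k$.* Take any finite $\tau\in[0,\theta]$. Then $y(\tau)\in P_c\cap\mathcal M$, and (13) and (19) yield

$$
\Delta_k\le-\langle H_kp^k,p^k\rangle+\langle\tilde y^k-y(\tau),F(x^k)-\bar z\rangle .
$$

After division by $t_k^2$, the first term on the right tends to $-(\alpha-2\beta+\varepsilon)$. By (10) and (12), the second tends to

$$
\langle Dd-\bar He,d\rangle+\tfrac12\langle\hat y-y(\tau),F''(\bar x)[d,d]\rangle=u-\beta-\tau u/2 .
$$

Consequently, (18) implies

$$
0\le-\alpha+\beta-\varepsilon+(1-\tau/2)u. \tag{21}
$$

*Step 4: the contradiction.* If (15) holds, then $u\le0$. By (20) and (6), $u=\varepsilon=0$ and $e=0$, so $\beta=0$. Now (21) reads $0\le-\alpha$, which is false. This also covers $\theta=+\infty$, since then $\hat y=\bar y$.

Let (14) hold with $\theta<+\infty$. Take $\tau=\theta$ and put $s=\sqrt{\varepsilon/\alpha}$. The definition of $\rho$ gives $\beta\le\rho\alpha s$, and (20) then gives $s\le\rho/2$.

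If $\theta\le2$, we use $u\le\beta$ in (21) and divide by $\alpha$:

$$
0\le-1+(2-\theta/2)\rho s-s^2\le-1+\frac{(3-\theta)\rho^2}{4}.
$$

The last inequality holds because the middle expression is nondecreasing in $s$ on $[0,\rho/2]$.

If $\theta\ge2$, we use $u\ge2\varepsilon$ instead:

$$
0\le-1+\rho s-(\theta-1)s^2\le-1+\frac{\rho^2}{4(\theta-1)}.
$$

In both cases $\rho^2\ge\omega(\theta)$, contrary to (14). $\square$

We say that two problems of the form (1) *have the same data* at $(\bar x,\bar y)$ if they share $f'(\bar x)$, $\bar z$, $A$ and $\bar H$. These objects define the subproblem (2), (3) at $(\bar x,\bar y)$. They determine $\mathcal M$, $C$, $\rho$ and $\theta$, and hence whether (6) and (14) hold. Condition (15), in contrast, uses additional information. The next theorem shows that (6) and (14) cannot be weakened in terms of the data.

**Theorem 3.2.** *Let $\bar y,\hat y\in\mathcal M$ and $c>\|\hat y\|_\infty$. Suppose that (6) fails, or that (6) holds and $\rho^2\ge\omega(\theta)$. Then there is a problem with the same data at $(\bar x,\bar y)$ that has the following property. There are points $(x,y)\to(\bar x,\bar y)$ and corresponding KKT pairs $(p,\tilde y)\to(0,\hat y)$ of (2), with the exact Hessian (3), such that*

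$$
p\ne0,\qquad\varphi_c'(x;p)\ge0 .
$$

*The last inequality is strict if (6) holds and $\rho^2>\omega(\theta)$. The objective of this problem is quadratic, and its constraints are affine except for at most one, which is quadratic.*

*Proof.* Assume that $\bar x=0$, and put $a=f'(0)$. From now on, $f$ and $F$ denote the functions of the new problem, and $t>0$ is small.

If (6) fails, choose $d\in C\setminus\{0\}$ with $\langle\bar Hd,d\rangle\le0$, and set

$$
f(x)=\langle a,x\rangle+\tfrac12\langle\bar Hx,x\rangle,\qquad F(x)=\bar z+Ax. \tag{22}
$$

At $(x,y)=(td,\bar y)$, the pair $(-x,\hat y)$ satisfies (7). The segment from $x$ to $0$ is feasible, so $\varphi_c'(x;-x)=-t^2\langle\bar Hd,d\rangle\ge0$.

Now let (6) hold and $\rho^2\ge\omega(\theta)$. Then $\theta<+\infty$ and $\rho>1$.

*Step 1: primal directions.* Choose $d,\bar e\in C$ with $\langle\bar Hd,d\rangle=\langle\bar H\bar e,\bar e\rangle=1$ and $\langle\bar Hd,\bar e\rangle=\rho$. The function $\xi\mapsto\rho\sqrt{\langle\bar H\xi,\xi\rangle}-\langle\bar Hd,\xi\rangle$ is nonnegative on the convex cone $C$ and vanishes at $\bar e$. Its gradient $w=\rho\bar H\bar e-\bar Hd$ at $\bar e$ therefore satisfies $\langle w,\xi\rangle\ge0$ for all $\xi\in C$. Also, $\langle w,\bar e\rangle=0$ and $\langle w,d\rangle=\rho^2-1$. Define

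$$
s=\frac{\rho}{2\max\{1,\theta-1\}},\qquad e=s\bar e,\qquad r=\frac{s(\rho-2s)}{\rho^2-1}\,w,\qquad b=\bar He-r .
$$

Then $\langle r,\xi\rangle\ge0$ on $C$, and

$$
\langle r,e\rangle=0,\qquad\langle b,e\rangle=s^2,\qquad\langle b,d\rangle=2s^2. \tag{23}
$$

By the Farkas lemma and (5), $-r=A^{\mathrm T}\eta+\kappa a$ for some $\eta\in N$ and $\kappa\ge0$. With $\zeta=\eta-\kappa\hat y$, we have $A^{\mathrm T}\zeta=-r$, and $\hat y+t\zeta\in N$ for small $t$.

*Step 2: the problem.* The ray $y(\tau)$ leaves the box $P_c$ at $\tau=\theta$. Hence there is an index $i$ with $\hat y_i\ne\bar y_i$ such that $y(\theta)$ maximizes $(\bar y_i-\hat y_i)y_i$ over $y\in P_c$. Let $v$ be the $i$th coordinate vector divided by $\hat y_i-\bar y_i$. Then

$$
\langle\hat y-\bar y,v\rangle=1,\qquad\max_{y\in P_c}\langle y,-v\rangle=\theta-\langle\hat y,v\rangle. \tag{24}
$$

At least one of $\hat y_i$ and $\bar y_i$ is nonzero. Thus $\bar z_i=0$, and (5) gives $(A\xi)_i=0$ for all $\xi\in C$. Put $q(x)=\langle b,x\rangle^2/(4s^2)$ and

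$$
f(x)=\langle a,x\rangle+\tfrac12\langle\bar Hx,x\rangle+\langle\bar y,v\rangle q(x),\qquad F(x)=\bar z+Ax-q(x)v .
$$

The terms containing $q$ cancel in $L(\cdot,\bar y)$, so this problem has the prescribed data.

*Step 3: the KKT pairs.* Let $\nu=\langle\zeta,v\rangle$, and take

$$
x=td,\qquad y=\bar y+2t\nu(\hat y-\bar y),\qquad p=t(e-d),\qquad\tilde y=\hat y+t\zeta .
$$

By (23),

$$
q(x)=t^2s^2,\qquad q'(x)=tb,\qquad\langle b,p\rangle=-ts^2,\qquad q''(x)p=-tb/2 .
$$

In particular, $p\ne0$ and $z=F(x)+F'(x)p=\bar z+tAe\in K$. We have $\tilde y\in N$ and $\langle\tilde y,z\rangle=-t\langle a+tr,e\rangle=0$, so $\tilde y\in N_K(z)$. The matrix (3) is $H=\bar H-2t\nu q''(x)$. Therefore

$$
\begin{aligned}
\frac{\partial L}{\partial x}(x,\tilde y)+Hp&=\big(-tr+t\bar Hd-(1+t\nu)tb\big)+\big(t\bar H(e-d)+t^2\nu b\big)\\
&=t(\bar He-r-b)=0,
\end{aligned}
$$

and $(p,\tilde y)$ is a KKT pair.

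*Step 4: the directional derivative.* For $\lambda\in[0,1]$, the point $x+\lambda p$ lies in $C$. Hence $A(x+\lambda p)$ lies in $T$ and has zero $i$th component. Only the $i$th constraint can be violated at this point, and (13) and (24) give

$$
c\,\psi(x+\lambda p)=q(x+\lambda p)\big(\theta-\langle\hat y,v\rangle\big)=t^2s^2(1-\lambda/2)^2\big(\theta-\langle\hat y,v\rangle\big).
$$

Furthermore, $\langle f'(x),p\rangle=t^2(\rho s-1-\langle\bar y,v\rangle s^2)$. Using (24) and the definition of $s$, we conclude that

$$
\varphi_c'(x;p)=t^2\big(\rho s-1+(1-\theta)s^2\big)=t^2\left(\frac{\rho^2}{\omega(\theta)}-1\right). \qquad\square
$$

An algorithm does not know $\hat y$ in advance. We therefore give a version of Theorem 3.1 that is uniform in the multiplier returned by the subproblem.

**Corollary 3.3.** *Let $\bar y\in\mathcal M$ satisfy SOSC (6), and let $\bar c>0$ and $R>0$. There exist $\delta>0$ and $\gamma>0$ with the following property. Let $\|(x-\bar x,y-\bar y)\|\le\delta$, let $H$ be given by (3), let $(p,\tilde y)$ be a KKT pair of (2) with $\|p\|\le\delta$ and $\|\tilde y\|_\infty\le R$, and let $c$ satisfy (4). Then (16) holds in each of the following cases:*

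*(a) $\|\tilde y-y\|\le\delta$;*

*(b) condition (15) holds for every $\hat y\in\mathcal M$;*

*(c) $\rho\le2/\sqrt3$;*

*(d) $\rho<\sqrt2$ and $c\ge\|y\|_\infty+\bar c$.*

*Proof.* Otherwise there are counterexamples for $\delta=\gamma=1/k$, with penalty parameters $c_k$. Along a subsequence, they all fall under the same case, and their multipliers $\tilde y^k$ converge to some $\hat y$. Passing to the limit in (7) shows that $\hat y\in\mathcal M$.

Put $c=\|\hat y\|_\infty+\bar c/2$ in cases (a)–(c), and $c=\max\{\|\hat y\|_\infty,\|\bar y\|_\infty\}+\bar c/2$ in case (d). For large $k$ we have $c_k\ge c$, and hence $\Delta_{c_k}\le\Delta_c$.

In case (a), $\hat y=\bar y$, so (15) holds in cases (a) and (b). In case (c), $\rho^2\le4/3<\omega(\theta)$ because $\theta>0$. In case (d), $\rho^2<2\le\omega(\theta)$ because $\theta\ge1$. In every case Theorem 3.1 gives a contradiction. $\square$

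**Remark 1.** Case (a) is the descent estimate of [10, Theorem 3.2] with its constraint qualification deleted. The bound on $\tilde y$ is automatic in this case. If the multiplier is unique, Proposition 2.2(a) supplies KKT pairs tending to $(0,\bar y)$, so that theorem is recovered in full.

Cases (b)–(d) allow long dual steps. Under MFCQ, Proposition 2.2(a) shows that short primal steps exist and that their multipliers are bounded. The extra requirement on $c$ in (d) holds automatically after the first iteration if the penalty parameters are nondecreasing, satisfy (4), and $y$ is the multiplier of the preceding subproblem.

**Remark 2.** Case (b) includes all problems with affine constraints. Case (c) applies whenever $\bar H$ is positive semidefinite on the linear span of $C$, since the Cauchy–Schwarz inequality then gives $\rho=1$. This covers convex problems and the strong SOSC.

It also covers problems in which some multiplier, not necessarily $\bar y$, has at most one zero component among those of the active inequalities. Indeed, by (5) the span of $C$ is then $C\cup(-C)$, on which $\bar H$ is positive definite by (6).

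## 4. Constraints given by a closed convex set

In this section $K$ is an arbitrary closed convex set in a finite-dimensional Euclidean space, for instance a second-order cone or a semidefinite cone. We minimize $f(x)$ subject to $F(x)\in K$, with the subproblem (2) and the notation of Section 2. The distance defining $\psi$ may be taken in any norm, and $\|\cdot\|_*$ denotes the dual norm. Inequality (8) and Lemma 2.1 remain valid.

The affine function $\ell(z)=\langle\bar y,\bar z-z\rangle$ is nonnegative on $K$. Define the curvature term

$$
\sigma(\xi)=\inf\ \liminf_{k\to\infty}\frac{2\ell(z^k)}{t_k^2}\in[0,+\infty],
$$

where the infimum is over all sequences $t_k\to0+$, $\xi^k\to\xi$ and $z^k\in K$ with $z^k=\bar z+t_kA\xi^k+O(t_k^2)$.

We have $\sigma=+\infty$ outside $C$. If $K$ is polyhedral, then $\sigma=0$ on $C$. For second-order regular sets, including the two cones just mentioned, $\sigma$ agrees on $C$ with the classical curvature term of [3], namely minus the support function of the second-order tangent set evaluated at $\bar y$. The usual SOSC at $\bar y$ then reads $\langle\bar H\xi,\xi\rangle+\sigma(\xi)>0$ for $\xi\ne0$. Descent is governed instead by the condition

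$$
\langle\bar H\xi,\xi\rangle+\tfrac12\sigma(\xi)>0\quad\forall\,\xi\ne0. \tag{25}
$$

**Theorem 4.1.** *Let $K$ be closed and convex, let $\bar y\in\mathcal M$, and let $c>\|\bar y\|_*$.*

*(a) If (25) holds, then there exist $\delta>0$ and $\gamma>0$ such that (16) holds for every $x$, every symmetric $H$ and every KKT pair of (2) satisfying (17) with $\hat y=\bar y$.*

*(b) Suppose that (25) fails and that the strict Robinson constraint qualification holds, that is, $\operatorname{im}A-(T\cap\bar y^\perp)$ is the whole space. Then there is a problem with the same data at $(\bar x,\bar y)$ that has points $x^j\to\bar x$ and KKT pairs $(p^j,\bar y)$ of (2), (3) at $(x^j,\bar y)$ such that $0\ne p^j\to0$ and*

$$
\liminf_{j\to\infty}\Delta_c(x^j,p^j)/\|p^j\|^2\ge0 .
$$

*Proof.* (a) If the assertion is false, we again obtain sequences as in Lemma 2.1 satisfying (18), now with $D=0$. Since $\tilde y^k\in N_K(z^k)$, relation (11) gives

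$$
0\le\langle\tilde y^k,z^k-\bar z\rangle=-t_k^2\langle\bar He,e\rangle-\ell(z^k)+o(t_k^2).
$$

By (9) and the definition of $\sigma$, it follows that $\langle\bar He,e\rangle+\frac12\sigma(e)\le0$. Thus $e=0$ by (25). Consequently $d\ne0$ and $\ell(z^k)=o(t_k^2)$. Hence

$$
\begin{aligned}
\langle f'(x^k),p^k\rangle&=\Big\langle\frac{\partial L}{\partial x}(x^k,\bar y),p^k\Big\rangle+\ell(z^k)-\ell(F(x^k))\\
&=-t_k^2\langle\bar Hd,d\rangle-\ell(F(x^k))+o(t_k^2).
\end{aligned}
$$

Let $w^k$ be a point of $K$ nearest to $F(x^k)$. Then $\ell(F(x^k))\ge\ell(w^k)-\|\bar y\|_*\psi(x^k)$, and so

$$
\Delta_k\le-t_k^2\langle\bar Hd,d\rangle-\ell(w^k)-(c-\|\bar y\|_*)\psi(x^k)+o(t_k^2). \tag{26}
$$

Since $\ell(w^k)\ge0$, relations (18) and (26) imply that $\psi(x^k)=O(t_k^2)$. Therefore $w^k=\bar z+A(x^k-\bar x)+O(t_k^2)$. Using (18) and (26) once more, we get $\langle\bar Hd,d\rangle+\frac12\sigma(d)\le0$, contrary to (25).

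(b) Assume that $\bar x=0$, and consider the problem defined by (22). For every $x$, the pair $(-x,\bar y)$ satisfies (7), and

$$
\Delta_c(x,-x)=-\langle\bar Hx,x\rangle-\ell(F(x))-c\,\psi(x). \tag{27}
$$

Let $\xi\ne0$ violate (25), put $\alpha=\langle\bar H\xi,\xi\rangle$, and fix $\nu\in(0,1)$. By the definition of $\sigma$, after passing to a subsequence there are $t_k\to0+$, $\xi^k\to\xi$, $z^k\in K$ and a vector $w$ such that

$$
z^k=\bar z+t_kA\xi^k+t_k^2w+o(t_k^2),\qquad\lim_{k\to\infty}\ell(z^k)/t_k^2\le-\alpha+\nu .
$$

Write $w=A\zeta-v$ with $v\in T\cap\bar y^\perp$. Since $K$ is convex and $v\in T$, there are points $\hat z^k\in K$ with

$$
\hat z^k=\bar z+\frac{1-\nu}{\nu}\,t_k^2v+o(t_k^2).
$$

For $x^k=(1-\nu)(t_k\xi^k+t_k^2\zeta)$ we have

$$
F(x^k)=(1-\nu)z^k+\nu\hat z^k+o(t_k^2).
$$

Hence $\psi(x^k)=o(t_k^2)$ and $\ell(F(x^k))=(1-\nu)\ell(z^k)+o(t_k^2)$. Now (27) yields

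$$
\lim_{k\to\infty}\frac{\Delta_c(x^k,-x^k)}{\|x^k\|^2}\ge\frac{\nu(\alpha-1)}{(1-\nu)\|\xi\|^2}.
$$

The right-hand side tends to zero as $\nu\to0$, so a diagonal sequence has the required properties. $\square$

## 5. Examples confirming the role of the assumptions

The first example shows that the constants in Corollary 3.3 are best possible.

**Example 5.1.** For a parameter $\varrho\ge1$, let $l=0$ and

$$
f(x)=x_3+\tfrac12(x_1^2+2\varrho x_1x_2+x_2^2),\qquad g(x)=-(x_1,x_2,x_3,x_3).
$$

Take $\bar x=0$, $\bar y=(0,0,1,0)$ and $\hat y=(0,0,\frac12,\frac12)$. Then $C=\mathbb R^2_+\times\{0\}$, and MFCQ and (6) hold. For $\xi,\eta\in C$,

$$
\langle\bar H\xi,\eta\rangle\le\varrho(\xi_1+\xi_2)(\eta_1+\eta_2),\qquad\langle\bar H\xi,\xi\rangle\ge(\xi_1+\xi_2)^2 .
$$

Thus $\rho\le\varrho$, and the first two coordinate vectors show that $\rho=\varrho$. For $c>1/2$ we have $\theta=\min\{1,2c-1\}$.

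If $\varrho>2/\sqrt3$, Theorem 3.2 applies for $c$ close to $1/2$. The resulting steps eventually satisfy (4) with any $\bar c\in(0,c-1/2)$. If $\varrho\ge\sqrt2$, Theorem 3.2 applies for every $c>1$. The resulting steps eventually satisfy both (4) and the requirement on $c$ in case (d), with any $\bar c\in(0,c-1)$. Hence the bounds on $\rho$ in cases (c) and (d) cannot be relaxed.

One might hope to avoid a bound on $\rho$ by assuming SOSC at all multipliers, by selecting a suitable stationary point of (2), or by increasing $c$. The next example rules out all three remedies at once.

**Example 5.2.** Let $x=(w,x_4)\in\mathbb R^3\times\mathbb R$, $l=0$, and

$$
f(x)=x_4+\tfrac12\langle Gw,w\rangle,\qquad G=\begin{pmatrix}2&3&14\\3&4&5\\14&5&6\end{pmatrix},
$$

$$
g(x)=\big(-w,\ -x_4,\ -x_4-\tfrac12(w_1+w_2+w_3)^2\big).
$$

At the solution $\bar x=0$, MFCQ holds, $C=\mathbb R^3_+\times\{0\}$, and $\mathcal M=\{(0,0,0,1-\mu,\mu)\mid0\le\mu\le1\}$. The $w$-block of the Hessian of the Lagrangian has entries $G_{ij}-\mu>0$. Hence SOSC holds at every multiplier.

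Take $x=(0,0,t,0)$ with $t>0$, and $y=\bar y=(0,0,0,1,0)$. For a KKT pair of (2), (3), write $x+p=(v,v_4)$. The constraints of the subproblem are

$$
v\ge0,\qquad v_4\ge0,\qquad v_4\ge t(t/2-v_1-v_2-v_3).
$$

Stationarity gives $\tilde y_4+\tilde y_5=1$ and $(Gv)_i\ge t\tilde y_5$ for $i=1,2,3$, with equality if $v_i>0$.

If $v=0$, then $v_4>0$, so $\tilde y_5=1$, contradicting $(Gv)_i\ge t\tilde y_5$. Hence $v\ne0$. Then $(Gv)_3>(Gv)_2$, which forces $v_3=0$. Next, $(Gv)_2>(Gv)_1$ forces $v_2=0$. Thus $2v_1=t\tilde y_5>0$, the last constraint is active, and $v_4=t^2\tilde y_4/2$. Complementarity now gives $\tilde y_4=0$.

The subproblem therefore has the unique stationary point $p=(t/2,0,-t,0)$, and its multiplier tends to $(0,0,0,0,1)$ as $t\to0$. The segment from $x$ to $x+p$ is feasible in (1), so for every $c$

$$
\varphi_c'(x;p)=\langle f'(x),p\rangle=7t^2-6t^2>0 .
$$

The last example concerns Section 4. In it, the curvature of $K$ compensates for negative curvature of the Lagrangian. This mechanism was used in [4] to show that convexified conic subproblems can lose superlinear convergence.

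**Example 5.3.** Let $1/2<\kappa<1$ and

$$
K=\{z\in\mathbb R^2\mid z_2\ge z_1^2/2\},\qquad F(x)=x,\qquad f(x)=x_2-\kappa x_1^2/2 .
$$

The only stationary point is $\bar x=0$, with the unique multiplier $\bar y=(0,-1)$. On $C=\mathbb R\times\{0\}$ we have $\langle\bar H\xi,\xi\rangle=-\kappa\xi_1^2$ and $\sigma(\xi)=\xi_1^2$. Thus the usual SOSC holds, but (25) does not.

The subproblem (2), (3) is a translate of the problem itself, so $p=-x$. At the feasible points $x=(t,t^2/2)$ with $t\ne0$, for every $c$,

$$
\varphi_c'(x;p)=(\kappa-\tfrac12)t^2>0 .
$$

Since $\kappa$ can be arbitrarily close to $1/2$, the factor in (25) cannot be increased. The same computation applies when the constraint is written as

$$
\begin{pmatrix}1&x_1\\x_1&2x_2\end{pmatrix}\succeq0 .
$$

Hence the direct analogue of [10, Theorem 3.2] fails for nonlinear semidefinite programs, even under nondegeneracy and strict complementarity.

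## References

[1] J.F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. Appl. Math. Optim. 29 (1994), 161–186.

[2] J.F. Bonnans and G. Launay. Sequential quadratic programming with penalization of the displacement. SIAM J. Optim. 5 (1995), 792–812.

[3] J.F. Bonnans and A. Shapiro. Perturbation Analysis of Optimization Problems. Springer, New York, 2000.

[4] M. Diehl, F. Jarre, and C.H. Vogelbusch. Loss of superlinear convergence for an SQP-type method with conic constraints. SIAM J. Optim. 16 (2006), 1201–1210.

[5] D. Fernández, A.F. Izmailov, and M.V. Solodov. Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. SIAM J. Optim. 20 (2010), 3312–3334.

[6] D. Fernández and M.V. Solodov. Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. 125 (2010), 47–73.

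[7] N.T.V. Hang and E. Sarabi. Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741, 2026.

[8] A.F. Izmailov. Accelerating convergence of a globalized sequential quadratic programming method to critical Lagrange multipliers. Comput. Optim. Appl. 80 (2021), 943–978.

[9] A.F. Izmailov and I.S. Rodin. Accelerating sequential quadratic programming for inequality-constrained optimization near critical Lagrange multipliers. Adv. Syst. Sci. Appl. 22 (2022).

[10] A.F. Izmailov and M.V. Solodov. Some new facts about sequential quadratic programming methods employing second derivatives. Optim. Methods Softw. 31 (2016), 1111–1131.

[11] A. Mohammadi, B. Mordukhovich, and E. Sarabi. Stability of KKT systems and superlinear convergence of the SQP method under parabolic regularity. arXiv:1910.06894, 2019.

[12] S.M. Robinson. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. SIAM J. Numer. Anal. 13 (1976), 497–513.

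[13] S.M. Robinson. Generalized equations and their solutions, Part II: Applications to nonlinear programming. Math. Program. Study 19 (1982), 200–221.

[14] E. Sarabi. Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization. arXiv:2007.06187, 2020.

[15] S.J. Wright. Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. 11 (1998), 253–275.

[16] Y. Wu, Y. Wang, and Y. Hu. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313, 2026.
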